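# The Narrowest Lane for Robust Dubins Path Tracking under Wind and Sideslip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliding mode control can track curvature-constrained paths exactly despite bounded errors in speed and turn rate. This paper determines what remains possible when disturbances also move the vehicle sideways. The body-frame velocity may vary arbitrarily in a compact, mirror-symmetric set of forward velocities. We seek a set of tracking errors that is invariant for all paths with radius of curvature at least $r$, with lateral errors below $r$ and heading errors at most $90^\circ$. No controller admits such a set unless $r\ge r^*$, where $r^*$ is the semiperimeter of the convex hull of the velocity set and the origin, divided by the guaranteed turn rate. For $r\ge r^*$, we give an explicit lower bound on the lane half-width. Under a moderate-drift assumption, which covers wind up to half the airspeed or sideslip up to $30^\circ$, a sliding mode controller attains both bounds. It makes the largest possible set in that lane invariant and, if $r>r^*$, drives nearby errors to this set.

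## 1. Introduction

A planner that hands a curvature-constrained path to an aircraft or a wheeled robot has to decide how tight the turns may be and how much room to leave on either side. Both choices depend on the disturbances. Wind and wheel skidding (Wang and Low (2008)) are especially troublesome because they change the direction of travel instantly, while the heading changes only at a bounded rate.

For the undisturbed Dubins vehicle, Balluchi et al. (1996) obtained convergence to the path by sliding mode control, and Balluchi et al. (2001) gave a hybrid controller that needs little information about the path. Xue and Yong (2026) extended the sliding mode approach to bounded errors in speed and turn rate, with an invariant set and convergence of the errors to zero. They name wind and slippage as motivations and leave more general dynamics to future work. In their model, however, the vehicle always moves along its heading.

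Sideways motion has been treated by other means. Beard et al. (2014) follow lines and orbits in constant wind under input constraints, Wolek and Woolsey (2015) inflate the planning radius to accommodate unsteady disturbances, and Matveev et al. (2013) use sliding modes against wheel slip. Game formulations include linear-quadratic designs (Jha et al. (2019)) and the computation of tracking error bounds on grids (Herbert et al. (2017)) or from barriers (Bohn et al. (2025)). Liniger and Van Gool (2020) treat the road curvature as an adversary, without sideways drift, and compute the largest safe set numerically. To our knowledge, the smallest error that can be guaranteed over all curvature-constrained paths under sideways drift has not been determined.

*Contributions.* We determine this error for moderate drift, together with the tightest admissible turns.

- For every compact, mirror-symmetric set of forward velocities, we prove that an invariant lane with heading errors at most $90^\circ$ requires a radius $r\ge r^*$ and a half-width $d\ge d^*(r)$ (Theorem 1). The critical radius $r^*$ is given by a perimeter formula.
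- For moderate drift (Assumption 3), both bounds are exact. A relay controller with a piecewise linear sliding surface attains them (Theorem 2), and its invariant set is locally attractive when $r>r^*$ (Theorem 3).
- For a vehicle of constant airspeed in wind, $r^*$ and $d^*(r)$ are obtained in closed form (Section 4).

The transverse formulation follows Xue and Yong (2026), and adversarial curvature follows Liniger and Van Gool (2020). The boundaries of our sets are barriers in the sense of Isaacs (1965). For wind and a single circle, they are involutes of the kind found in the homicidal chauffeur and surveillance games (Lewin and Breakwell (1975)).

## 2. Problem Formulation

*System Model.* The position $P\in\mathbb R^2$ and heading $\psi$ satisfy

$$\dot P=\operatorname{Rot}(\psi)\,\nu(t),\qquad \dot\psi=(1+d_2(t))\,\omega,\qquad |\omega|\le v/R, \tag{1}$$

where $v$ is the nominal speed and $R$ the nominal turning radius. The disturbances are measurable, with $|d_2(t)|\le\bar d_2<1$ and body-frame velocity $\nu(t)\in\mathcal V$.

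**Assumption 1** (Velocity Set). *The set $\mathcal V$ is nonempty, compact, symmetric about the first axis, and contained in the half-plane $\{\nu_1>0\}$.*

The model of Xue and Yong (2026) is the segment $\mathcal V=[(1-\bar d_1)v,(1+\bar d_1)v]\times\{0\}$. Wind of bounded magnitude adds a disc to this segment, and sideslip at constant speed gives a circular arc.

The guaranteed turn rate is $\omega_0=(1-\bar d_2)v/R$. We rescale time so that $\omega_0=1$. Then $\dot\psi=gu$, with input $u=\omega R/v\in[-1,1]$ and a bounded unknown gain $g(t)\ge1$ that may equal $1$. The velocity ranges over $\mathcal K=\mathcal V/\omega_0$, whose elements have units of length.

Write $\nu=|\nu|(\cos\gamma,\sin\gamma)$ for $\nu\in\mathcal K$. Let $\alpha\in[0,\pi/2)$ be the largest *drift angle* $\gamma$, and let $\ell>0$ be the largest $|\nu|$ among velocities with $\gamma=\alpha$.

*Path Tracking Objective.* The reference is any path of the following kind.

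**Assumption 2** (Reference Paths). *The path is $C^1$, is parametrized by arc length $s\in\mathbb R$, and has piecewise continuous signed curvature with $|k(s)|\le1/r$.*

The foot point $s(t)$ is the orthogonal projection of $P$ onto the path, followed continuously in time. Let $y$ be the lateral error, positive to the left, and let $\theta$ be the heading error. For $|y|<r$,

$$\dot y=|\nu|\sin(\theta+\gamma),\qquad \dot s=\frac{\tau}{1-ky},\qquad \dot\theta=gu-k\dot s, \tag{2}$$

where $\tau=|\nu|\cos(\theta+\gamma)$. For $0\le d<r$, the *lane of half-width $d$* is

$$Q_d=[-d,d]\times[-\tfrac\pi2,\tfrac\pi2].$$

The heading restriction is the one used by Xue and Yong (2026).

Controllers are deterministic, may have memory, and do not know future disturbances. A controller has *no preview* if it does not use the path beyond the furthest foot point reached.

If $\alpha>0$, no controller can guarantee $(y,\theta)\to0$, since a constant velocity with drift angle $\alpha$ would then force $\dot y$ to a positive limit. We therefore pose the following problem.

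**Problem 1.**

1. *Find all $r$ and $d$ for which some controller makes a nonempty set $\mathcal S\subseteq Q_d$ forward invariant for every admissible path and disturbance.*
2. *Design a controller that attains the smallest such $d$ and steers nearby errors to the corresponding set.*

## 3. Main Results

For $\varphi\in[-\pi/2,3\pi/2]$, define

$$h(\varphi)=\max_{\nu\in\mathcal K}|\nu|\sin(\varphi+\gamma),\qquad F(\varphi)=\int_{-\pi/2}^{\varphi}\max\{h(\xi),0\}\,d\xi .$$

Thus $h(\varphi)$ is the greatest speed across a line when the heading makes angle $\varphi$ with it. The quantity $F(\varphi)$ is the distance the vehicle can be carried across that line while turning back at the guaranteed rate.

The *critical radius* is

$$r^*=\tfrac12F(\tfrac{3\pi}2)=\frac{\operatorname{perimeter}\big(\operatorname{conv}(\mathcal V\cup\{0\})\big)}{2\omega_0}. \tag{3}$$

The second equality is Cauchy's formula: the perimeter of a compact convex set in the plane is the integral of its support function over all directions (Santaló (1976)). The perimeter of a segment is twice its length.

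For $r\ge r^*$, the *critical half-width* is

$$d^*=d^*(r)=\sup_{0\le\Delta<\pi}\frac{F(\alpha+\Delta)-r(1-\cos\Delta)}{1+\cos\Delta}. \tag{4}$$

It satisfies

$$\tfrac12F(\alpha)\le d^*(r)\le d^*(r^*)=r^*-\ell . \tag{5}$$

In particular, $d^*=0$ exactly when $\alpha=0$.

Finally, for $|y|\le r$ and $|\theta|\le\pi/2$, let

$$W(y,\theta,\Delta)=(r+y)\cos\Delta-r+F(\theta+\Delta),\qquad U(y,\theta)=\max_{0\le\Delta\le\pi}W(y,\theta,\Delta),$$

$$V(y,\theta)=\max\{U(y,\theta),\,U(-y,-\theta)\},\qquad \mathcal S_d=\{V\le d\}.$$

On a right turn of radius $r$, $W$ is the worst overshoot of the tangent line at the point an angle $\Delta$ ahead. Taking $\Delta=0$ shows that $V\ge|y|$. The proofs of (5) and of the theorems are in the Appendix.

### 3.1 Lower Bounds for Every Controller

We begin with the negative half of Problem 1.1.

**Theorem 1** (Necessary Radius and Width). *Let Assumptions 1 and 2 hold, and let $0\le d<r$.*

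1. *Suppose a controller, possibly knowing the whole path, makes a nonempty set $\mathcal S\subseteq Q_d$ forward invariant for all disturbances on a straight line and on the left and right circles of radius $r$. Then $r\ge r^*$, $d\ge d^*(r)$, and $\mathcal S\subseteq\mathcal S_d$.*
2. *Suppose a controller without preview, started from one given error, keeps the errors in $Q_d$ and keeps $\dot s\ge0$ for all admissible paths and disturbances. Then $r\ge r^*$ and $d\ge d^*(r)$.*
3. *Suppose $r\ge r^*$ and the supremum in (4) is attained at some $\Delta\le\pi/2$. If a controller, started from one given error, keeps the errors in $Q_d$ for all disturbances on a single known circle of radius $r$, then $d\ge d^*(r)$.*

The mechanism behind (4) is a reversal of the disturbance. A push towards the inner edge of a turn forces the vehicle to point outwards by the angle $\alpha$. The disturbance then pushes outwards, and the vehicle must still clear the outer edge.

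### 3.2 Forward Invariance of the Optimal Set

We use the sliding mode controller

$$u=-\operatorname{sign}\sigma,\qquad \sigma=\theta+\zeta(y), \tag{6}$$

where $\zeta$ is the odd function with $\zeta(0)=0$ and

$$\zeta(y)=\begin{cases}\alpha y/d^*,&0<y\le d^*,\\ \alpha+c\,(y-d^*),&y>d^*,\end{cases}\qquad c=\frac1{r^*}-\frac1r .$$

It measures only $y$ and $\theta$ and has no parameters to tune. Solutions are understood in the sense of Filippov (1988), with $u\in[-1,1]$ on $\sigma=0$. Our statements hold for every such solution.

**Assumption 3** (Moderate Drift). *$\alpha\le\pi/6$ and $F(\alpha)<\ell$.*

Let $d_{\max}$ be the smaller of $r$ and the minimum of $V$ over states with $|\theta|\ge\pi/2-\alpha$. Wherever $V<d_{\max}$, every admissible velocity moves the vehicle forward along the path.

**Theorem 2** (Optimal Invariance). *Let Assumptions 1–3 hold and let $r\ge r^*$. Then $d_{\max}>d^*$. For every $d\in[d^*,d_{\max})$, the set $\mathcal S_d$ contains $(0,0)$ and is forward invariant under (6) for all admissible paths and disturbances, with $\dot s>0$.*

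Together with Theorem 1, this solves Problem 1.1 under Assumption 3: an invariant set exists in $Q_d$ **if and only if $r\ge r^*$ and $d\ge d^*(r)$**. For $d^*\le d<d_{\max}$, the largest one is $\mathcal S_d$.

**Remark 1.** Under the same assumptions, let the vehicle start on the path and aligned with it. Among controllers without preview that keep $|\theta|\le\pi/2$ and $\dot s\ge0$, the smallest worst-case lateral error is exactly $d^*(r)$. By (5), this error does not diverge as $r$ decreases to $r^*$. It reaches the finite value $r^*-\ell$, and below $r^*$ no lane of half-width less than $r$ can be held.

### 3.3 Convergence under Sliding Mode Control

The same controller solves Problem 1.2 above the critical radius.

**Theorem 3** (Convergence to the Optimal Set). *Let Assumptions 1–3 hold and let $r>r^*$. Under (6), for all admissible paths and disturbances, every solution with $V(y(0),\theta(0))<d_{\max}$ satisfies $\limsup_{t\to\infty}V\le d^*$. Hence the errors converge to $\mathcal S_{d^*}$, and $\limsup_{t\to\infty}|y|\le d^*$.*

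**Remark 2.** The model of Xue and Yong (2026) is the degenerate case $\alpha=0$, in which $r^*=R(1+\bar d_1)/(1-\bar d_2)$ and $\mathcal S_{d^*}=\{(0,0)\}$. Their sufficient conditions require $r\ge2r^*-R$ and $r^*\le2R$, whereas Theorem 3 requires only $r>r^*$. Exact convergence does not extend to any velocity set with $\alpha>0$.

## 4. Examples

Put $L=R/(1-\bar d_2)$.

*Wind and speed errors.* Let the airspeed error be at most $\bar d_1v$ and the wind speed at most $\mu v$, with $0<\mu<1-\bar d_1$. A disc is rotation invariant, so it does not matter that wind is specified in the world frame. Then

$$h(\varphi)=L(\sin\varphi+\bar d_1|\sin\varphi|+\mu),\qquad \sin\alpha=\frac{\mu}{1-\bar d_1},\qquad \ell=L(1-\bar d_1)\cos\alpha,$$

and (3) becomes

$$r^*=L\big[(1-\bar d_1)\cos\alpha+2\bar d_1+\mu(\tfrac\pi2+\alpha)\big].$$

Assumption 3 holds whenever $\bar d_1\le\frac12$ and $\mu\le\frac12(1-\bar d_1)$. Indeed, $\alpha\le\pi/6$ in that case, and

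$$F(\alpha)=2L[\mu\alpha+\bar d_1(1-\cos\alpha)]\le L(1-\bar d_1)(\tfrac\pi6+2-\sqrt3)<\ell .$$

*Wind at constant airspeed.* If $\bar d_1=0$, the whole trade-off between radius and width is the curve

$$d^*=L\mu(\alpha+\beta),\qquad r=L\big[\cos\alpha+\mu(\alpha+\beta+\cot\beta)\big],\qquad 0<\beta\le\tfrac\pi2, \tag{7}$$

where $\alpha=\arcsin\mu$. To verify this, take $d$ and $r$ from (7) and set

$$E(\Delta)=d(1+\cos\Delta)+r(1-\cos\Delta)-F(\alpha+\Delta).$$

Substitution gives $E(2\beta)=0$ and $E'(\Delta)=L\mu\sin\Delta\,(\cot\beta-\cot\frac\Delta2)$. Thus $E\ge0$, and for $\beta<\pi/2$ the supremum in (4) equals $d$ and is attained at $\Delta=2\beta$. The case $\beta=\pi/2$ follows from (5).

For fixed $r>L$ and $\mu\to0$, (7) gives $d^*\sim\mu^2Lr/(r-L)$, which is quadratic in the wind speed. At the critical radius, $d^*=L\mu(\frac\pi2+\alpha)$ is of first order.

For comparison, following a circle exactly in a known steady wind requires $r\ge L(1+\mu)^2$, as one sees at the point where the wind blows from behind. Since $\cos\alpha+\mu\alpha\le1+\mu^2$, there are two consequences for $\mu\le\frac12$:

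- We have $r^*<L(1+\mu)^2$. A lane can be held against arbitrary gusts on circles that cannot be followed exactly even in steady wind.
- Every $r\ge L(1+\mu)^2$ has $\beta\le\pi/4$, so part 3 of Theorem 1 applies. A circle is then a worst-case path, and knowing it in advance does not narrow the lane.

*Sideslip.* At constant speed with slip angle at most $\alpha$, the convex hull in (3) is a circular sector. Hence $r^*=L(1+\alpha)$ and $d^*(r^*)=L\alpha$. Assumption 3 holds for $\alpha\le\pi/6$, since $F(\alpha)=L(1-\cos2\alpha)$ and $\ell=L$.

*Numerical values.* The simulation of Xue and Yong (2026) uses $R=0.8$, $\bar d_1=\bar d_2=0.1$, and arcs of radius $2$. Adding wind and evaluating (3)–(5) gives:

| Wind ratio $\mu$ | $r^*$ | $d^*(r^*)$ | $d^*(2)$ |
|---|---|---|---|
| 0 | 0.978 | 0 | 0 |
| 0.2 | 1.277 | 0.497 | 0.082 |
| 0.4 | 1.617 | 0.900 | 0.359 |

Their theorems admit radii down to $1.156$ for these parameters. With wind of 20% of the nominal speed, no controller has an invariant lane for that class of paths.

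## 5. Conclusions

For moderate drift, the tightest turns and the narrowest invariant lane of an uncertain Dubins vehicle are given exactly by (3) and (4), and one sliding mode controller attains both. The lower bounds hold for every velocity set satisfying Assumption 1, but we have not shown that they are sharp outside Assumption 3. It also remains open how much preview can help a vehicle started from one given state when $r$ is close to $r^*$.

## 6. Appendix

### 6.1 Preliminaries

The function $h$ is positive on $(-\alpha,\pi+\alpha)$, zero at the endpoints of that interval, and negative elsewhere on its domain. Symmetry of $\mathcal K$ gives $h(\pi-\varphi)=h(\varphi)$, and hence $F(\varphi)+F(\pi-\varphi)=2r^*$. Reversing the signs of $y,\theta,u,k,\gamma$ preserves (2) and (6). We call this *reflection*.

Let $m=\max_{\mathcal K}|\nu|$. Then $F$ is nondecreasing and $m$-Lipschitz. Integrating $h(\varphi)\ge m\sin(\varphi+\gamma)$ over $[-\gamma,\pi-\gamma]$, for a fastest velocity, gives $m\le r^*$. Integrating $h(\varphi)\ge\ell\sin(\varphi-\alpha)$ over $[\alpha+\Delta,\pi+\alpha]$ gives

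$$F(\alpha+\Delta)\le2r^*-\ell(1+\cos\Delta),\qquad 0\le\Delta\le\pi. \tag{8}$$

*Proof of (5).* The first inequality is the case $\Delta=0$ of (4), and the second is monotonicity in $r$. By (8), $d^*(r^*)\le r^*-\ell$.

For the reverse inequality, let $x>0$ be small. A velocity attaining $h(x-\alpha)$ has drift angle in $(\alpha-x,\alpha]$, so compactness gives $h(x-\alpha)=(\ell+o(1))x$. Therefore $F(\pi+\alpha-x)=2r^*-(\ell+o(1))x^2/2$. For $r=r^*$, the quotient in (4) thus tends to $r^*-\ell$ as $\Delta\to\pi$. ∎

For real $d$, the two conditions $r\ge r^*$ and $d\ge d^*(r)$ are together equivalent to

$$W(-d,\alpha,\Delta)\le d\quad\text{for all }\Delta\in[0,\pi]. \tag{9}$$

The case $\Delta=\pi$ is the first condition, and the remaining cases give the second.

We also need perturbed versions of $W$. For small $\epsilon$ of either sign, let $f_\epsilon=\max\{h+\epsilon,0\}$. This function vanishes near both ends of its domain, and we extend it by zero. Define $F_\epsilon,W_\epsilon,V_\epsilon$ as before, with $f_\epsilon$ as the integrand. Each $W_\epsilon$ is $C^1$, and $W_\epsilon\to W$ uniformly as $\epsilon\to0$.

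Write $\varphi=\theta+\Delta$. If $\Delta<\pi$ maximizes $W_\epsilon(y,\theta,\cdot)$, then

$$f_\epsilon(\varphi)=(r+y)\sin\Delta. \tag{10}$$

This includes $\Delta=0$, where the derivative $f_\epsilon(\theta)\ge0$ cannot be positive. At any state where (10) holds, differentiating along (2) with $\Delta$ fixed gives

$$\dot W_\epsilon=|\nu|\sin(\varphi+\gamma)+f_\epsilon(\varphi)\,gu-\frac{(1+kr)\,\tau\sin\Delta}{1-ky}. \tag{11}$$

### 6.2 Proof of Theorem 1

*Step 1: A common property.* In parts 2 and 3, let $\mathcal S$ be the set of all errors that the controller can reach. In part 3, assume by reflection that $k=-1/r$. Call $k\in\{0,\pm1/r\}$ *available* in parts 1 and 2, and only $k=-1/r$ in part 3. In each case:

> (H) From every point of $\mathcal S$, for every constant $\nu\in\mathcal K$, every available constant $k$, and $g\equiv1$, some input keeps the solution of (2) in $\mathcal S$.

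In part 1, this follows from invariance. In parts 2 and 3, take a history that reaches the given point and continue it with the constant disturbance. In part 2, also replace the path beyond the foot point by one of curvature $k$. This leaves the history unchanged because there is no preview, and the new curvature governs the future because $\dot s\ge0$.

We use (H) through the following Nagumo-type observation.

> (N) If a $C^1$ function $\Phi$ attains its maximum over $\overline{\mathcal S}$ at $z$, then no $\nu$ and available $k$, with $g=1$, give $\dot\Phi(z)>0$ for all $u\in[-1,1]$.

Otherwise, $\dot\Phi$ is bounded below by a positive constant near $z$. Since speeds are bounded, $\Phi$ increases by a fixed amount along every solution that starts close enough to $z$. This contradicts (H) at points of $\mathcal S$ near $z$.

*Step 2: Extreme points.* Let $y_-$ and $y_+$ be the least and greatest values of $y$ on $\overline{\mathcal S}$. A point with $y=y_-$ must have $\theta\ge\alpha$. Otherwise, the drift angle $-\alpha$ gives $\dot y<0$ for every input, contrary to (N). Similarly, a point with $y=y_+$ has $\theta\le-\alpha$.

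*Step 3: In parts 1 and 2, $U\le y_+$ on $\overline{\mathcal S}$.* Fix a small $\epsilon<0$, and let $(y,\theta,\Delta)$ maximize $W_\epsilon$ over $\overline{\mathcal S}\times[0,\pi]$.

Suppose $h(\varphi)>0$, so that $h(\varphi)>f_\epsilon(\varphi)$. Choose $\nu$ attaining $h(\varphi)$. Take $k=-1/r$ if $\Delta<\pi$, and $k=0$ if $\Delta=\pi$. By (11) in the first case, and directly from (2) in the second,

$$\dot W_\epsilon=h(\varphi)+f_\epsilon(\varphi)u>0\quad\text{for all }u\in[-1,1].$$

This contradicts (N).

Hence $h(\varphi)\le0$, and $f_\epsilon$ vanishes near $\varphi$. Then $W_\epsilon$ is locally strictly decreasing in $\Delta$, which forces $\Delta=0$. It follows that $\theta\le-\alpha$, so the maximum equals $y\le y_+$. Letting $\epsilon\to0$ proves the claim.

*Step 4: Parts 1 and 2.* By reflection, $U(-y,-\theta)\le-y_-$ on $\overline{\mathcal S}$. Therefore $\mathcal S\subseteq\mathcal S_d$. Evaluating both bounds at the points of Step 2, and using monotonicity in $\theta$, gives

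$$W(y_-,\alpha,\Delta)\le y_+,\qquad W(-y_+,\alpha,\Delta)\le-y_-$$

for all $\Delta\in[0,\pi]$. Since $W$ is affine in $y$, averaging yields (9) with $(y_+-y_-)/2$ in place of $d$. Thus $r\ge r^*$ and $d\ge(y_+-y_-)/2\ge d^*$.

*Step 5: Part 3.* Repeat Step 3. A maximizer with $\Delta<\pi$ requires only $k=-1/r$ and again has value at most $d$. A maximizer with $\Delta=\pi$ has value at most $-y-2(r-r^*)\le d$. Hence $U\le d$ on $\overline{\mathcal S}$. For $\Delta\le\pi/2$, Step 2 now gives

$$W(-d,\alpha,\Delta)\le W(y_-,\alpha,\Delta)\le d.$$

Taking the $\Delta$ that attains (4) yields $d\ge d^*$. ∎

### 6.3 Proof of Theorem 2

Assumptions 1–3 and $r\ge r^*$ are in force throughout.

**Lemma 1.** *$d_{\max}>d^*$.*

*Proof.* By (5), $d^*<r$. Suppose that $V(y,\theta)\le d^*$ at a state with $|\theta|\ge\pi/2-\alpha$. By reflection, take $\theta>0$. Then $|y|\le d^*$, and the choice $\Delta=\pi/2$ gives

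$$r+d^*\ge F(\pi-\alpha)=2r^*-F(\alpha)>2r^*-\ell .$$

We show that (9) holds for some $d<d^*$, which is impossible.

For $\Delta\in[\pi/2,\pi]$, it suffices by (8) that

$$2r^*-\ell(1+\cos\Delta)\le d(1+\cos\Delta)+r(1-\cos\Delta).$$

Both sides are affine in $\cos\Delta$. The inequality holds at $\cos\Delta=-1$, and it holds at $\cos\Delta=0$ for $d$ close to $d^*$.

For $\Delta\in[0,\pi/2]$, the inequalities $y\ge-d^*$ and $\theta>\alpha$ give $W(-d^*,\alpha,\Delta)<W(y,\theta,\Delta)\le d^*$. By compactness, (9) holds on this interval for $d$ slightly below $d^*$. ∎

The next lemma shows that the central piece of the sliding surface lies in $\mathcal S_{d^*}$.

**Lemma 2.** *$U(\lambda d^*,-\lambda\alpha)\le d^*$ for all $\lambda\in[-1,1]$.*

*Proof.* If $\alpha=0$, this is (9). Let $\alpha>0$, and suppose the maximum of $W(\lambda d^*,-\lambda\alpha,\Delta)$ over $(\lambda,\Delta)$ exceeds $d^*$. We first locate the maximizer.

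- For $\Delta\ge\pi/2$, monotonicity gives $W\le W(-d^*,\alpha,\Delta)\le d^*$. Hence $\Delta<\pi/2$.
- The case $\lambda=-1$ is excluded by (9).
- For $\lambda=1$, use $h(\xi)\le m\sin(\xi+\alpha)$ on $[-\alpha,\pi/2-\alpha]$. This gives $F(\Delta-\alpha)\le m(1-\cos\Delta)$, and so $W\le d^*$ because $m\le r$.

Thus $|\lambda|<1$. Put $y=\lambda d^*$, $\theta=-\lambda\alpha$, $\rho=r+y$, and $a=\tan\Delta$. Since $h(\varphi)>0$, equation (10) gives $h(\varphi)=\rho\sin\Delta$ and $a>0$. Stationarity in $\lambda$ gives $d^*/\alpha=\rho a$.

Let $\nu$ attain $h(\varphi)$, with drift angle $\gamma$. Since $h(\xi)\ge|\nu|\sin(\xi+\gamma)$ for all $\xi$, we have for small $z\ge0$

$$F(\varphi+z)\ge F(\varphi)+h(\varphi)\big[z+\tfrac12\cot(\varphi+\gamma)\,z^2\big]+O(z^3).$$

Moreover, $0<\varphi+\gamma\le\Delta+2\alpha\le\Delta+\pi/3<\pi$, so

$$\cot(\varphi+\gamma)\ge\cot(\Delta+\tfrac\pi3)=\frac{1-\sqrt3\,a}{a+\sqrt3}.$$

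Now move to $(y-\rho ax,\ \theta+x,\ \Delta+bx)$, with $b=a/\sqrt3$ and small $x>0$. The state stays on the segment, and the first-order terms cancel. The increase in $W$ is at least $\frac12\rho\cos\Delta\,Mx^2+O(x^3)$, where

$$M=2a^2b-b^2+a(1+b)^2\,\frac{1-\sqrt3\,a}{a+\sqrt3}=\frac a{\sqrt3}\,(a^2-\sqrt3\,a+1)>0 .$$

This contradicts maximality. ∎

**Lemma 3.** *Suppose $V(y,\theta)=W(y,\theta,\Delta)>d^*$ and $\sigma\le0$. Then $h(\varphi)\le0$, with strict inequality if $r>r^*$.*

*Proof.* We have $\theta\le-\zeta(y)$. Lemma 2 and monotonicity in $\theta$ exclude $|y|\le d^*$.

If $y>d^*$, then $\theta\le-\alpha-c(y-d^*)$. Lemma 2 with $\lambda=1$ gives

$$y\le V\le d^*+(y-d^*)\cos\Delta .$$

Hence $\Delta=0$ and $\varphi=\theta$, which proves the claim in this case.

If $y=-d^*-z$ with $z>0$, then $\theta\le\alpha+cz$. By (9) and the Lipschitz bound on $F$,

$$d^*+z\le V\le d^*+z(mc-\cos\Delta).$$

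Therefore $1+\cos\Delta\le mc\le(r-r^*)/r$. Using this and $0\le r+y\le r$, we obtain

$$0\le V-|y|=(r+y)(1+\cos\Delta)-2r+F(\varphi)\le(r^*-r)+(F(\varphi)-2r^*).$$

Both terms on the right are nonpositive. So $r=r^*$ and $F(\varphi)=2r^*$, which implies $\varphi\ge\pi+\alpha$ and $h(\varphi)\le0$. ∎

*Completion of the proof.* Lemma 1 gives $d_{\max}>d^*$, and Lemma 2 gives $(0,0)\in\mathcal S_{d^*}$.

Along a solution, $V$ is Lipschitz in time. Consider a time at which (2) and (6) hold, $V$ is differentiable, and $d^*<V<d_{\max}$. By reflection, assume $V=W(y,\theta,\Delta)$ for some $\Delta$. The function $V-W(\cdot,\cdot,\Delta)$ is nonnegative and vanishes at this time, so $\dot V=\dot W$.

Equation (10) holds with $\epsilon=0$ when $\Delta<\pi$. It also holds when $\Delta=\pi$. In that case $|y|\le V=-y-2r+F(\varphi)$ forces $F(\varphi)=2r^*$, and so $f_0(\varphi)=0$.

Since $\tau>0$ and $1+kr\ge0$, equation (11) gives

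$$\dot V\le h(\varphi)+f_0(\varphi)\,gu .$$

If $\sigma>0$, then $u=-1$, and $\dot V\le h(\varphi)-f_0(\varphi)\le0$ because $g\ge1$. If $\sigma\le0$, Lemma 3 gives $f_0(\varphi)=0$ and $\dot V\le h(\varphi)\le0$, whatever the value of $u$.

Thus $V$ is nonincreasing while $d^*<V<d_{\max}$, which proves that $\mathcal S_d$ is invariant. On this set $|\theta|<\pi/2-\alpha$, so $\dot s>0$. ∎

### 6.4 Proof of Theorem 3

Choose $d\in(d^*,d_{\max})$ so that the solution starts in $\mathcal S_d$. By Theorem 2, it stays there. Fix $\delta\in(0,d-d^*)$ and consider the compact set $C=\{d^*+\delta\le V\le d\}$.

For all sufficiently small $\epsilon>0$, the following implication holds on $C$:

$$\sigma\le0\ \text{ and }\ V_\epsilon=W_\epsilon(y,\theta,\Delta)\quad\Longrightarrow\quad f_\epsilon(\varphi)=0 .$$

Otherwise, take counterexamples with $\epsilon\to0$ and pass to a convergent subsequence. The limit has $\sigma\le0$, $V=W(y,\theta,\Delta)>d^*$, and $h(\varphi)\ge0$. Since $r>r^*$, this contradicts Lemma 3.

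Fix such an $\epsilon$, small enough that $F_\epsilon(3\pi/2)<2r$. Then $W_\epsilon(y,\theta,\pi)<|y|\le V_\epsilon$. Hence $V_\epsilon$ is never attained at $\Delta=\pi$, and (10) holds wherever it is attained.

We now argue as in Theorem 2, up to reflection. At almost every time spent in $C$, either $u=-1$ or $f_\epsilon(\varphi)=0$. In both cases, (11) gives

$$\dot V_\epsilon\le h(\varphi)-f_\epsilon(\varphi)\le-\epsilon .$$

Since $V_\epsilon$ is bounded, the solution cannot remain in $C$. It therefore enters $\mathcal S_{d^*+\delta}$, which is invariant by Theorem 2. Letting $\delta\to0$ completes the proof. ∎
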